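# Which Environments Have a Small Behavioural Basis for Generalised Policy Improvement?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised policy improvement (GPI) combines stored policies into a policy for a new task. Barreto et al. (2018) asked how to define a "behavioural basis", a set of policies from which GPI performs well on every reward function. We answer this question for every finite environment. The answer depends on one property of the dynamics, which we call the *influence width*: the number of states on which the successor representations of two actions differ appreciably. The logarithm of the size of the smallest basis is bounded above and below by this width, up to polynomial dependence on the horizon and the accuracy and up to logarithmic terms. The upper bound is attained by sparse random modifications of one arbitrary policy, chosen without looking at transitions or rewards. The lower bound holds for any transfer rule whose decision regions are unions of few convex sets. We also identify the property that a basis needs in order to work under all dynamics of a given width: it must be approximately closed under small changes of its members.

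## 1 Introduction

Transfer in reinforcement learning (RL) rests on the hope that a few skills can be recombined to solve many tasks. Successor features (SFs) and GPI give this idea a precise form (Barreto et al., 2017). SFs evaluate the stored policies on a new reward function, and GPI turns these evaluations into a policy that is no worse than any of them.

Barreto et al. (2018) carried the framework over to the environment $\mathcal M$ of *all* tasks with given dynamics. They observed that a set of tasks can span every reward of interest while its solutions are useless for transfer. They left open how to define a set of behaviours from which GPI does well throughout $\mathcal M$. Alver and Precup (2022) added a second question: under what conditions does such a set exist?

The available answers are sufficient conditions. One can assume independently attainable features (Alver and Precup, 2022), or store a solution for every task (Alegre et al., 2022). Neither says how many policies a given environment needs, or how much is gained by combining policies instead of selecting one.

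We make three contributions.

1. We characterise the size of the smallest behavioural basis of each finite environment by its influence width (Theorem 1). For a fixed discount and action set, this determines exactly which classes of environments have bases of polynomial size.
2. We give a combinatorial condition under which a set of policies is a basis, together with a converse and a construction (Theorem 2, Propositions 1 and 2).
3. We show that knowledge of the dynamics cannot lead to a much smaller set, even if the SFs are replaced by freely chosen vectors (Theorem 3 and Corollary 2).

## 2 Background

### 2.1 Reinforcement learning

Fix a set $\mathcal S$ of $n$ states, a set $\mathcal A$ of $A\ge2$ actions, next-state distributions $p_{sa}$ and a discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. A *task* is an expected reward function $r:\mathcal S\times\mathcal A\to\mathbb R$, and the *environment* $\mathcal M$ consists of all tasks.

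Policies are stationary. We write $P_\pi$ for the transition matrix of $\pi$, and $V^\pi,Q^\pi,V^*,Q^*$ for the usual value functions (Puterman, 1994). Measures on $\mathcal S$ are row vectors, and $\nu^+,\nu^-$ are the positive and negative parts of $\nu$.

The successor representation (Dayan, 1993) of $(s,a)$, without the current step, is
$$d^\pi_{sa}=\gamma\,p_{sa}(I-\gamma P_\pi)^{-1}.$$
It is a non-negative measure of mass $H-1$. We will use the performance difference identity (Kakade and Langford, 2002): for deterministic $\pi'$,
$$V^{\pi'}-V^{\pi}=(I-\gamma P_{\pi'})^{-1}e,\qquad e(x)=Q^\pi(x,\pi'(x))-V^\pi(x).\tag{1}$$

### 2.2 GPI and behavioural bases

The value $Q^\pi(s,a)$ is linear in $r$, and its coefficients are the SFs for one-hot features. Given a finite set $\Pi$ of possibly stochastic policies, a *GPI policy* for $r$ is any deterministic $\bar\pi$ with
$$\bar\pi(s)\in\operatorname*{argmax}_a\max_{\pi\in\Pi}Q^\pi(s,a)\quad\text{for all }s.$$

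**Definition 1.** The set $\Pi$ is an *$\epsilon$-basis* if, for every task $r$, every GPI policy satisfies $\|V^*-V^{\bar\pi}\|_\infty\le\epsilon\|r\|_\infty$. We write $N(\epsilon)$ for the size of the smallest $\epsilon$-basis.

The set of all deterministic policies is a $0$-basis, so $N(\epsilon)\le A^n$.

Suppose that $\Pi$ consists of optimal policies for tasks $r_j$, and that GPI is run on a proxy $r'$ for $r$ with evaluation error at most $\zeta$. Proposition 1 of Barreto et al. (2018) gives
$$\|Q^*-Q^{\bar\pi}\|_\infty\le2H\Big(\|r-r'\|_\infty+\min_j\|r'-r_j\|_\infty+\zeta\Big).\tag{2}$$
To make this bound small throughout $\mathcal M$, the $r_j$ must cover a cube of dimension $nA$, whatever the dynamics.

## 3 Measuring the influence of an action

### 3.1 The influence width

GPI only compares actions at a common state. An error shared by all of these actions is therefore harmless, however large it is. This suggests looking at the part of the future that the choice of action changes.

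The *influence* of choosing $a$ rather than $b$ at $s$, and then following $\pi$, is the signed measure
$$\nu^\pi_{sab}=d^\pi_{sa}-d^\pi_{sb}.$$
Its positive and negative parts each have mass at most $H-1$.

**Definition 2.** The *influence width* $k(\delta)$ is the least integer $k\ge0$ with the following property. For every deterministic $\pi$ and all $s,a,b$, there is a set $X$ of at most $k$ states such that
$$(\nu^\pi_{sab})^+(\mathcal S\setminus X)\le\delta .$$

The set $X$ may depend on $\pi,s,a$ and $b$. The width can be small even when every policy spreads its visits over the whole state space.

### 3.2 The size of the smallest basis

We can now state the main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for every finite environment and every $0<\epsilon\le1/2$,*
$$\frac{k(96H\epsilon)}{110\,H\ln(1/\epsilon)}-2\;\le\;\log_2N(\epsilon)\;\le\;\frac{CH^3}{\epsilon}\left(k\Big(\frac{\epsilon}{4H^2}\Big)\ln\frac{AH}{\epsilon}+\ln\ln 3n\right).$$

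All proofs are in the supplementary material. Both inequalities hold for each environment separately, with no assumption on its dynamics. They therefore give a dichotomy.

**Corollary 1.** *Fix $\gamma$ and $A$. A class of environments has $\epsilon$-bases of size polynomial in $n$ for every fixed $\epsilon>0$ if and only if $k(\delta)=O(\log n)$ on the class for every fixed $\delta>0$.*

## 4 Defining a behavioural basis

### 4.1 Guarantees for closed sets of policies

If an action influences only $k$ states, it may seem enough to store every pattern of behaviour on every $k$ states. The obstacle is the maximum over policies in GPI. One member may do so well on the states that the action does *not* influence that it attains the maximum for all actions. Its mistakes on the $k$ relevant states then decide the comparison. To prevent this, the set must also contain a corrected copy of that member.

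**Definition 3.** A non-empty set $\Pi$ of deterministic policies is *$(k,\eta)$-closed* if the following holds. For every deterministic $\pi'$ that differs from some member of $\Pi$ in at most $k$ states, and every probability distribution $\rho$ on $\mathcal S$, there is $\pi''\in\Pi$ with
$$\rho\{x:\pi''(x)\ne\pi'(x)\}\le\eta .$$

This definition mentions neither rewards nor dynamics.

**Theorem 2.** *Let $\Pi$ be $(k,\eta)$-closed with $k\ge k(\delta)$. Let $\bar\pi$ be a GPI policy for $r$ computed from estimates with $\|\tilde Q^\pi-Q^\pi\|_\infty\le\zeta$ for all $\pi\in\Pi$. Then*
$$\|V^*-V^{\bar\pi}\|_\infty\le(2H^2\delta+2H^3\eta)\|r\|_\infty+2H\zeta .$$

No member of $\Pi$ needs to be good for $r$. The proof shows that $\max_{\pi\in\Pi}Q^\pi(s,a)$ falls short of $Q^*(s,a)$ by nearly the same amount for every action $a$.

Running GPI on a feature-based proxy $r'$ adds at most $2H\|r-r'\|_\infty$ to the bound, since every value changes by at most $H\|r-r'\|_\infty$. We thus obtain a bound of the form (2) in which the distance to the stored tasks no longer appears.

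Closure is also necessary if one set is to serve all dynamics of a given width.

**Proposition 1.** *Let $\mathcal S$ consist of a set $\mathcal S_0$ and two further states, and let $k\ge1$ and $0<\epsilon\le1/2$. Suppose that a set $\Pi$ of deterministic policies is an $\epsilon$-basis under all dynamics on $\mathcal S$ with $k(0)\le k$. Then its restriction to $\mathcal S_0$ is $(k,2\epsilon/\gamma)$-closed.*

### 4.2 Building a basis without knowing the dynamics

For $k\ge1$ and $\eta=0$, the only closed set is the set of all deterministic policies. Any positive $\eta$ allows a far smaller one.

A *patch* is a partial map from states to actions. We write $\pi_0[q_1,\dots,q_L]$ for the policy obtained by overwriting $\pi_0$ with the patches $q_1,\dots,q_L$ in that order.

> **Algorithm 1: Build a closed set of policies**
>
> **Require:** any deterministic policy $\pi_0$, an integer $1\le k\le n$, and $0<\eta\le1$.
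>
> 1. Set $\beta=\eta/8$, $\lambda=(\beta/A)^k$, $K=\lceil3(k+2)\ln(nA)/(\beta\lambda)\rceil$ and $L=\lfloor2/\eta\rfloor$.
> 2. Draw $K$ independent patches. In each, every state is included independently with probability $\beta$ and is given a uniformly random action.
> 3. Return all policies $\pi_0[q_1,\dots,q_L]$ formed from these patches, with repetition allowed.

**Proposition 2.** *With probability at least $1-1/(2n)$, the output $\Pi$ of Algorithm 1 is $(k,\eta)$-closed. Its size satisfies*
$$\ln|\Pi|=O\big(\eta^{-1}(k\ln(A/\eta)+\ln\ln3n)\big).$$

Any deterministic $\pi$ is the unique optimal policy for the reward $\mathbf 1\{a=\pi(s)\}$. The algorithm can therefore also be read as a choice of base tasks.

### 4.3 Ruling out smaller bases

A designer who knows the dynamics might try to make errors cancel with far fewer policies. We rule this out for a class of methods wider than GPI.

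A *transfer rule* assigns a deterministic policy $\pi_r$ to each task with $\|r\|_\infty\le1$. It is *$\epsilon$-optimal* if $\|V^*-V^{\pi_r}\|_\infty\le\epsilon$ on all these tasks. It has *$N$ pieces* if each region $\{r:\pi_r(s)=a\}$ is a union of at most $N$ convex sets.

GPI over $N$ policies, with ties broken in a fixed order of the actions, has $N$ pieces. Indeed, the statement that $a$ is chosen and that a given $\pi\in\Pi$ attains the maximum is a system of weak and strict linear inequalities in $r$. The same holds if the values $Q^\pi(s,a)$ are replaced by arbitrary affine functions of $r$, as happens with approximate SFs and a fixed linear regression of the reward.

**Theorem 3.** *If an environment has an $\epsilon$-optimal transfer rule with $N$ pieces, where $0<\epsilon\le1/2$, then*
$$k(96H\epsilon)\le110\,H\ln(1/\epsilon)\log_2(4N).$$

It follows that Algorithm 1 competes with every such rule.

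**Corollary 2.** *Given $\mathcal S,\mathcal A,\gamma,N$ and $0<\epsilon\le1/96$, there is a single set of at most*
$$(2N\ln3n)^{O(H\epsilon^{-1}\ln^2(A/\epsilon))}$$
*policies that is a $384H^3\epsilon$-basis under all dynamics that admit an $\epsilon$-optimal rule with $N$ pieces. These include all dynamics with $N(\epsilon)\le N$.*

## 5 Examples

The following claims are proved in Section B. In the first two examples, all parameters other than the size of the state space are fixed.

**Combining policies can be far cheaper than selecting one.** Suppose that at each step the agent is reset to a uniformly random state with probability $\alpha>0$. Otherwise it moves to one of at most $B$ successors of the current state-action pair. Then $k(\delta)$ is bounded independently of $n$, so $N(\epsilon)$ is at most polylogarithmic in $n$. In contrast, for $\epsilon\le\gamma\alpha/4$, a set that contains an $\epsilon$-optimal policy for every task with $\|r\|_\infty\le1$ has at least $e^{n/8}$ members, even for a single start state.

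**Noise can be expensive.** Take any environment with a non-zero influence. Attach to its state a uniformly random label with $\ell$ values, redrawn at each step. Then $N(\epsilon)=2^{\Omega(\ell)}$ for all sufficiently small fixed $\epsilon$. With observations of this kind, a small basis exists only if the class of rewards is restricted.

**Diversity can destroy a basis.** There is a two-action environment, with a distinguished set $U$ of arbitrarily many states, that has a $0$-basis of four policies. In it, consider any set of deterministic policies in which some member differs from all the others on at least a quarter of $U$. GPI over this set loses at least $\gamma/9$ on some task with $\|r\|_\infty=1$. Thus one additional policy can ruin the exact basis. Likewise, $N$ independent uniformly random policies fail with probability at least $1-Ne^{-|U|/8}$.

**The factor $k/\epsilon$ is needed.** For every $k\ge1$ and $0<\epsilon\le\gamma/8$, there is an environment with $k(0)\le k$ and $\ln N(\epsilon)\ge\frac18\lfloor\gamma k/(8\epsilon)\rfloor$.

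## 6 Related work

The closest work is that of Alver and Precup (2022) and Alegre et al. (2022). The former obtain a basis with one policy per feature, for deterministic dynamics, independent features and undiscounted total reward. The latter compute a convex coverage set, which contains an optimal policy for every linear task. Our first example shows how much larger such a set can be than a basis.

Zahavy et al. (2021) choose policies for the worst-case reward, and Nemecek and Parr (2021) use value bounds to decide when to add a policy. Alegre et al. (2025) construct an optimal basis for the option keyboard, which adds a trained meta-policy to GPI, and bound its size by that of a coverage set. Yang (2026) compares libraries of complete policies with menus of first actions. Zheng et al. (2026) show that low-rank forward-backward representations cannot be exact for all rewards. To our knowledge, no earlier work bounds the smallest basis of an arbitrary environment from both sides.

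Our proofs adapt several known ideas.

- The fixed point in Lemma 1 is a two-policy version of the filling scheme for Markov chains (Chacon and Ornstein, 1960; Rost, 1971).
- The random patches are related to $k$-independent families (Kleitman and Spencer, 1973).
- Averaging inside a convex piece is a familiar lower-bound device in optimisation (Kaibel and Weltge, 2015; Lubin et al., 2022).
- Fixing coordinates until the remaining ones are spread out is a technique from communication complexity and extremal set theory (Göös et al., 2016; Alweiss et al., 2021).

## 7 Conclusion

An environment has a small behavioural basis precisely when each choice of action influences few states. When it has one, a basis of comparable logarithmic size can be obtained by patching any policy at random.

The result has limits. The two sides of Theorem 1 differ by polynomial factors in $H$ and $1/\epsilon$, and we have not optimised the powers of $H$. Algorithm 1 needs an upper bound on the width, and its output is too large for direct use at long horizons. Finally, the lower bound uses all rewards and all start states. Characterising the smallest basis for a prescribed low-dimensional family of rewards remains open.

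---

# Supplementary Material

## A Proof of theoretical results

### A.1 Closed sets are bases

Fix a task with $\|r\|_\infty\le1$ and a deterministic optimal policy $\pi^*$. Write $P_*=P_{\pi^*}$ and
$$D^\pi(s,a)=Q^*(s,a)-Q^\pi(s,a)=\gamma p_{sa}(V^*-V^\pi).$$

**Lemma 1.** *For every deterministic $\pi$ and all $s,a,b$, there is a deterministic $\pi'$ that differs from $\pi$ in at most $k(\delta)$ states and satisfies*
$$D^{\pi'}(s,a)\le D^\pi(s,b)+2H\delta .$$

*Proof.* Consider the equation
$$\nu=\gamma(p_{sa}-p_{sb})+\gamma(\nu^+P_*-\nu^-P_\pi).\tag{3}$$
For real $u,v$ we have $|u^+-v^+|+|u^--v^-|=|u-v|$. The right-hand side of (3) is therefore a $\gamma$-contraction in $\ell_1$, and (3) has a solution $\nu$.

Define $\sigma(x)=\pi^*(x)$ if $\nu(x)>0$, and $\sigma(x)=\pi(x)$ otherwise. Then $\nu^+P_*-\nu^-P_\pi=\nu P_\sigma$, so (3) says that $\nu=\nu^\sigma_{sab}$. As $\sigma$ is deterministic, there is a set $X$ with $|X|\le k(\delta)$ and $\nu^+(\mathcal S\setminus X)\le\delta$.

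Let $\pi'$ be a deterministic optimal policy of the MDP in which all actions are allowed on $X$ and only $\pi(x)$ is allowed at $x\notin X$. Put $\Delta=V^*-V^\pi$ and $\Delta'=V^*-V^{\pi'}$. Since $\pi$ is allowed in this MDP,
$$0\le\Delta'\le\Delta\le2H.$$
The Bellman optimality equations of the restricted and the original MDP give, respectively,
$$\Delta'\le\gamma P_*\Delta'\ \text{ on }X,\qquad \Delta\ge\gamma P_\pi\Delta\ \text{ on }\mathcal S.\tag{4}$$

Define the non-negative measures
$$f=\gamma p_{sa}+\gamma\nu^+P_*,\qquad h=\gamma p_{sb}+\gamma\nu^-P_\pi,\qquad\kappa=\min(f,h).$$
By (3), $f-h=\nu$. Hence $f=\kappa+\nu^+$ and $h=\kappa+\nu^-$. Using (4), and the bound $\Delta'-\gamma P_*\Delta'\le2H$ outside $X$, we get
$$\gamma p_{sa}\Delta'=\kappa\Delta'+\nu^+(\Delta'-\gamma P_*\Delta')\le\kappa\Delta+2H\delta,$$
$$\gamma p_{sb}\Delta=\kappa\Delta+\nu^-(\Delta-\gamma P_\pi\Delta)\ge\kappa\Delta .$$
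The left-hand sides are $D^{\pi'}(s,a)$ and $D^\pi(s,b)$. ∎

**Theorem 2.** *If $\Pi$ is $(k,\eta)$-closed with $k\ge k(\delta)$, then GPI with evaluation error $\zeta$ loses at most $(2H^2\delta+2H^3\eta)\|r\|_\infty+2H\zeta$.*

*Proof.* The case $r=0$ is trivial, so by scaling assume $\|r\|_\infty=1$. Let $F=\max_{\pi\in\Pi}Q^\pi$ and $D=Q^*-F$.

Fix $s,a,b$. Take $\pi\in\Pi$ with $D^\pi(s,b)=D(s,b)$, and take $\pi'$ from Lemma 1. Closure, applied with $\rho=d^{\pi'}_{sa}/(H-1)$, gives $\pi''\in\Pi$ such that $d^{\pi'}_{sa}\{\pi''\ne\pi'\}\le H\eta$. By (1),
$$Q^{\pi'}(s,a)-Q^{\pi''}(s,a)=\sum_xd^{\pi'}_{sa}(x)\big[Q^{\pi''}(x,\pi'(x))-V^{\pi''}(x)\big]\le2H^2\eta,$$
because the bracket vanishes where the two policies agree and is at most $2H$ elsewhere. Thus, for all $s,a,b$,
$$D(s,a)\le D(s,b)+2H\delta+2H^2\eta .$$

Now take $a=\pi^*(s)$ and $b=\bar\pi(s)$. The definition of $\bar\pi$ gives $F(s,a)\le F(s,b)+2\zeta$. Adding the last two inequalities yields
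$$V^*(s)-Q^*(s,\bar\pi(s))\le2H\delta+2H^2\eta+2\zeta$$
at every state. By (1), the loss of $\bar\pi$ is at most $H$ times this quantity. ∎

From here on we describe tasks by their costs $c=-r$.

**Proposition 1.** *A set of deterministic policies that is an $\epsilon$-basis under all dynamics on $\mathcal S_0\cup\{g,z\}$ with $k(0)\le k$ is $(k,2\epsilon/\gamma)$-closed on $\mathcal S_0$.*

*Proof.* Let $\pi\in\Pi$, let $\pi'$ agree with $\pi$ on $\mathcal S_0\setminus X$ with $|X|\le k$, and let $\rho$ be a distribution on $\mathcal S_0$. Define the dynamics as follows.

- Every state other than $g$ leads to $z$ under all actions.
- At $g$, one action $a$ leads to a state drawn from $\rho$.
- The other actions at $g$ do the same, except that outcomes in $X$ are replaced by $z$.

The only possible non-zero influences are $\pm\gamma(\rho|_X-\rho(X)\mathbf 1_z)$, so $k(0)\le k$.

Give cost $\mathbf 1\{u\ne\pi'(x)\}$ to action $u$ at $x\in\mathcal S_0$, and cost $0$ at $z$. At $g$, let $a$ cost $0$ and the other actions $2\epsilon$. The optimal cost is zero, so GPI must choose $a$ at $g$.

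GPI evaluates the other actions at $2\epsilon$, a value attained by $\pi$. It evaluates $a$ at $\gamma\min_{\pi''\in\Pi}\rho\{\pi''\ne\pi'\}$. The latter quantity is therefore at most $2\epsilon$. ∎

### A.2 Small closed sets exist

**Proposition 2.** *With probability at least $1-1/(2n)$, Algorithm 1 returns a $(k,\eta)$-closed set, and $\ln|\Pi|=O(\eta^{-1}(k\ln(A/\eta)+\ln\ln3n))$.*

*Proof.* Fix a set $X$ of exactly $k$ states and a map $\chi:X\to\mathcal A$. A random patch extends $\chi$ with probability $\lambda$. For a given $y\notin X$, it extends $\chi$ and is defined at $y$ with probability $\beta\lambda$. By the Chernoff bounds:

- fewer than $\lambda K/2$ patches extend $\chi$ with probability at most $e^{-\lambda K/8}$;
- more than $2\beta\lambda K$ patches extend $\chi$ and are defined at $y$ with probability at most $e^{-\beta\lambda K/3}$.

Each probability is at most $(nA)^{-k-2}$, and there are at most $(nA)^k(n+1)$ such events. With probability at least $1-1/(2n)$, none occurs.

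In that case, at most a fraction $4\beta=\eta/2$ of the patches extending $\chi$ are defined at any given $y\notin X$. By averaging, for all $X,\chi$ and every distribution $\rho$, some patch $q$ extends $\chi$ and satisfies
$$\rho(\operatorname{dom}q\setminus X)\le\eta/2.\tag{5}$$

Now let $\pi'$ agree with $\pi_0[q_1,\dots,q_L]$ outside a set $X$, which we enlarge to have exactly $k$ states. Given $\rho$, choose $q_{L+1}$ that extends $\pi'|_X$ and satisfies (5). Then $\hat\pi=\pi_0[q_1,\dots,q_{L+1}]$ differs from $\pi'$ on a set of $\rho$-mass at most $\eta/2$.

For $1\le j\le L+1$, let $U_j$ be the set of states at which $q_j$ is defined and no later patch is. These sets are disjoint, so $\rho(U_j)\le1/(L+1)\le\eta/2$ for some $j$. Deleting $q_j$ from the list gives a member of $\Pi$ that agrees with $\hat\pi$ outside $U_j$. This proves closure.

Finally, $|\Pi|\le K^L$ and $\ln K=O(k\ln(A/\eta)+\ln\ln3n)$. ∎

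### A.3 Few pieces force small width

Assume that there is an $\epsilon$-optimal rule with $N$ pieces, with $0<\epsilon\le1/2$. Put $m=\lceil\log_2(2N)\rceil$.

**Lemma 2.** *Let $\pi$ be deterministic, $a=\pi(s)$, $b\ne a$, $\xi\in\{1,-1\}$ and $\omega=\xi\nu^\pi_{sab}$. Let $Y\subseteq\mathcal S\setminus\{s\}$ be a set on which $\omega>0$, and let*
$$t=\max\{\omega(X):X\subseteq Y,\ |X|\le m\}.$$
*Then $\omega(Y)\le24H\epsilon+27Ht$.*

*Proof.* We construct many tasks on which the rule must take the same action at $s$, and then test it on an average of them.

*Step 1: tasks that force one action.* For each $x\in Y$ choose an action $a_x\ne\pi(x)$. For $T\subseteq Y$, let $\pi_T$ take $a_x$ at $x\in T$ and follow $\pi$ elsewhere. Define
$$c_T(s,b)=2\xi\epsilon,\qquad c_T(x,u)=\mathbf 1\{u\ne\pi_T(x)\}\quad\text{for }(x,u)\ne(s,b).$$
These costs are bounded by $1$ in absolute value.

If $\xi=1$, then $\pi_T$ has cost zero, while any deterministic policy that does not take $a$ at $s$ costs at least $2\epsilon$ from $s$. So the rule takes $a$ at $s$ for every $T$.

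If $\xi=-1$, taking $b$ and then following $\pi_T$ costs $-2\epsilon$, while any deterministic policy that does not take $b$ at $s$ has non-negative cost. So the rule takes $b$ at $s$ for every $T$.

In either case we call this the *forced action*.

*Step 2: averaging inside one piece.* Let $T$ contain each element of $Y$ independently with probability $\theta=1/(4H)$. The region of the forced action has a convex piece such that the event $E$, that the task with cost $c_T$ lies in this piece, has probability at least $1/N$.

Choose $W\subseteq Y$ to maximise $2^{-|W|}\Pr(E\mid W\subseteq T)$. Comparison with the empty set gives
$$\Pr(E\mid W\subseteq T)\ge2^{|W|}/N,\qquad\text{and hence}\quad|W|\le m.\tag{6}$$
For $x\in Y\setminus W$ let $\theta_x=\Pr(x\in T\mid E,\,W\subseteq T)$, and put $\theta_x=0$ at all other states. Bayes' rule and comparison with $W\cup\{x\}$ give, for $x\in Y\setminus W$,
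$$\theta_x=\theta\,\frac{\Pr(E\mid W\cup\{x\}\subseteq T)}{\Pr(E\mid W\subseteq T)}\le2\theta.\tag{7}$$

Let $Z=\{x\in Y\setminus W:\theta_x<\theta/2\}$. By Jensen's inequality, (6) and independence,
$$e^{-\theta|Z|/2}\le\mathbb E\big[e^{-|T\cap Z|}\,\big|\,E,\,W\subseteq T\big]\le N\big(1-\theta(1-e^{-1})\big)^{|Z|}\le Ne^{-(1-e^{-1})\theta|Z|}.$$
Since $\frac12-e^{-1}\ge\frac18$, this yields $|Z|\le32H\ln N\le23Hm$. Every subset $X$ of $Y$ satisfies $\omega(X)\le\max(1,|X|/m)\,t$. Therefore
$$\omega(W)\le t,\qquad\omega(Z)\le23Ht.\tag{8}$$

Let $\bar c=\mathbb E[c_T\mid E,\,W\subseteq T]$. By convexity of the piece, the rule takes the forced action at $s$ on the task with cost $\bar c$.

*Step 3: the averaged task.* Under $\bar c$, the policy $\pi_W$ pays $\theta_x$ at state $x$. By (7), its cost-to-go $J$ satisfies $0\le J\le2\theta H=1/2$. Define the excess cost
$$G(x,u)=\bar c(x,u)+\gamma p_{xu}J-J(x).$$
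It vanishes for $u=\pi_W(x)$. Every other pair except $(s,b)$ has $\bar c(x,u)\ge1-2\theta\ge1/2$. Thus $G\ge0$ except possibly at $(s,b)$. There, since $J(s)=\gamma p_{sa}J$,
$$G(s,b)=\xi(2\epsilon-\Gamma),\qquad\text{where}\quad\Gamma=\sum_x\theta_x\,\omega_W(x),\quad\omega_W=\xi\nu^{\pi_W}_{sab}.$$

We claim that $\Gamma\le3\epsilon$. Suppose not.

- If $\xi=1$, the rule takes $a$ at $s$, so it uses only pairs with $G\ge0$. By (1), its cost from $s$ is at least $J(s)$. But taking $b$ once and then following $\pi_W$ costs $J(s)+G(s,b)<J(s)-\epsilon$.
- If $\xi=-1$, the rule takes $b$ at $s$, and $G(s,b)>\epsilon$. By (1), its cost from $s$ exceeds $J(s)+\epsilon$.

Both cases contradict $\epsilon$-optimality.

*Step 4: returning to $\pi$.* The definition of influence gives $\omega_W(I-\gamma P_{\pi_W})=\omega(I-\gamma P_\pi)$. Hence
$$\omega_W-\omega=\gamma\,\omega(P_{\pi_W}-P_\pi)(I-\gamma P_{\pi_W})^{-1}=\sum_{x\in W}\omega(x)\,\nu^{\pi_W}_{x,a_x,\pi(x)}.$$
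The negative part of this measure has mass at most $(H-1)\omega(W)$. Using (7) and the definition of $Z$,
$$3\epsilon\ge\Gamma\ge\frac\theta2\big(\omega(Y)-\omega(W)-\omega(Z)\big)-2\theta(H-1)\,\omega(W).$$
Multiplying by $2/\theta=8H$ gives $\omega(Y)\le24H\epsilon+\omega(Z)+4H\omega(W)$. Now apply (8). ∎

**Theorem 3.** *An $\epsilon$-optimal rule with $N$ pieces implies $k(96H\epsilon)\le110H\ln(1/\epsilon)\log_2(4N)$.*

*Proof.* Take $\omega$ as in Lemma 2, and start from $Y=\{x\ne s:\omega(x)>0\}$, which has $\omega(Y)\le H$. While $\omega(Y)>48H\epsilon$, the lemma provides at most $m$ states of $Y$ that carry at least a fraction $1/(54H)$ of its mass. Remove them and repeat.

If $j\ge1$ rounds are performed, then $48H\epsilon<He^{-(j-1)/(54H)}$. Hence
$$j<1+54H\ln\frac1{48\epsilon}\le54H\ln\frac1\epsilon .$$
So $\omega^+$ has mass at most $48H\epsilon$ outside $s$ and at most $54Hm\ln(1/\epsilon)$ further states.

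For arbitrary actions $a,b$, write
$$\nu^\pi_{sab}=\nu^\pi_{s,\pi(s),b}+\big(-\nu^\pi_{s,\pi(s),a}\big).$$
Each summand is either zero or of the form just treated. Therefore
$$k(96H\epsilon)\le1+108Hm\ln(1/\epsilon)\le110Hm\ln(1/\epsilon),$$
and $m\le\log_2(4N)$. ∎

### A.4 The characterisation

*Proof of Theorem 1.* A smallest $\epsilon$-basis gives an $\epsilon$-optimal rule with $N(\epsilon)$ pieces, so Theorem 3 gives the lower bound.

For the upper bound, take $\delta=\epsilon/(4H^2)$ and $\eta=\epsilon/(4H^3)$. By Theorem 2, every $(k(\delta),\eta)$-closed set is an $\epsilon$-basis. If $k(\delta)=0$, a single deterministic policy forms such a set. Otherwise, Proposition 2 provides one of the stated size. ∎

*Proof of Corollary 1.* If $k(\delta)=O(\log n)$ for every $\delta>0$, the upper bound gives $\log N(\epsilon)=O(\log n)$. Conversely, given $\delta>0$, apply the lower bound with $\epsilon=\min\{1/2,\delta/(96H)\}$ and use that $k(\cdot)$ is non-increasing. ∎

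*Proof of Corollary 2.* Apply Proposition 2 with
$$k=\min\{n,\lfloor110H\ln(1/\epsilon)\log_2(4N)\rfloor\},\qquad\eta=96\epsilon .$$
This gives a closed set of the stated size. By Theorem 3, all the dynamics in question have $k(96H\epsilon)\le k$. Theorem 2 then bounds the loss by $(192H^3\epsilon+192H^3\epsilon)\|r\|_\infty$. ∎

## B Details of the examples

For a set $U$ of states and a map $\tau:U\to\mathcal A$, let
$$\operatorname{err}(\pi,\tau)=\frac1{|U|}\sum_{x\in U}\Pr(\pi(x)\ne\tau(x)).$$
For fixed $\pi$ and uniformly random $\tau$, the summands are independent, lie in $[0,1]$ and have mean at least $1/2$. Hoeffding's inequality gives
$$\Pr_\tau\big(\operatorname{err}(\pi,\tau)\le1/4\big)\le e^{-|U|/8}.\tag{9}$$
So a set that contains, for every $\tau$, a policy with $\operatorname{err}(\pi,\tau)\le1/4$ has at least $e^{|U|/8}$ members.

### B.1 Resets

Let $p'$ and $P'$ describe the dynamics without resets. The reset part of $P_\pi$ annihilates measures of total mass zero, so
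$$\nu^\pi_{sab}=\sum_{i\ge0}\big(\gamma(1-\alpha)\big)^{i+1}(p'_{sa}-p'_{sb})(P'_\pi)^i .$$
Hence $(\nu^\pi_{sab})^+\le\sum_{i\ge0}\gamma^{i+1}p'_{sa}(P'_\pi)^i$. For $0<\delta\le1$, let $j=\lceil H\ln(H/\delta)\rceil$. The first $j$ terms are supported on at most $jB^j$ states, and the others have total mass at most $\delta$. Thus $k(\delta)\le jB^j$.

For the claim about selection, take $U=\mathcal S$ and the cost $\mathbf 1\{u\ne\tau(x)\}$. The optimal cost is zero, while $\pi$ costs at least $\gamma\alpha\operatorname{err}(\pi,\tau)$ from any state. Now apply (9).

### B.2 Noise

Suppose that some influence $\nu$ of the original environment, under a deterministic policy, has positive part of mass $\mu>0$. Let that policy ignore the label. Its influence on the state $(x,i)$ is then $\nu(x)/\ell\le\mu/\ell$, and the positive part still has mass $\mu$. Hence $k(\mu/2)\ge\ell/2$. Theorem 1 gives the claim for $\epsilon\le\mu/(192H)$.

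### B.3 Diversity

The states are $U\cup\{g,x,z\}$ and the actions are $a$ and $b$. Every state other than $g$ leads to $z$. From $g$, either action leads to a uniformly random state of $U$ with probability $1/2$. With the remaining probability, $a$ leads to $x$ and $b$ leads to $z$.

Take four deterministic policies that agree outside $\{x,z\}$ and realise all patterns on $\{x,z\}$. For any task, one of them is optimal at both $x$ and $z$, and it attains the maximum in GPI everywhere. Its shortfall $Q^*-Q^\pi$ vanishes outside $g$. At $g$ the shortfall comes only from $U$, so it is the same for both actions. GPI is therefore optimal.

Now suppose that every other member of a set of deterministic policies differs from the member $\pi$ on at least a quarter of $U$. Assign the following costs:

- $1$ for departing from $\pi$ on $U$;
- $1/4$ for the action $\pi(x)$ at $x$;
- $\gamma/9$ for $b$ at $g$;
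- $0$ otherwise.

The optimal cost is zero. At $g$, every member evaluates $a$ at $\gamma/8$ or more, while $\pi$ evaluates $b$ at $\gamma/9$. So GPI takes $b$ and loses at least $\gamma/9$. The claim about random policies follows from (9) and a union bound.

### B.4 The factor $k/\epsilon$

Let $|U|=\ell=\lfloor\gamma k/(8\epsilon)\rfloor\ge k$. Add a state $z$, and a state $g_X$ for each $X\subseteq U$ with $|X|=k$. Use the dynamics from the proof of Proposition 1, with $\rho$ uniform on $U$ and with the set $X$ at $g_X$. Then $k(0)\le k$.

Given $\tau:U\to\mathcal A$, use the costs from that proof with $\tau$ in place of $\pi'$. In an $\epsilon$-basis, let $\pi$ minimise $\operatorname{err}(\pi,\tau)$, and call the minimum $v$. Let $X$ consist of the $k$ states at which $\pi$ is most likely to disagree with $\tau$.

At $g_X$, GPI evaluates $a$ at $\gamma v$, and the other actions at no more than $2\epsilon+\gamma v(1-k/\ell)$. It must choose $a$, so $v\le2\epsilon\ell/(\gamma k)\le1/4$. This holds for every $\tau$, and (9) gives $N(\epsilon)\ge e^{\ell/8}$.
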